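\documentclass[11pt,letterpaper]{article}
\usepackage[total={6.5in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\CP}{C_{\mathrm P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\FI}{\mathrm{FI}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Proximal Sampler is Optimal for\\ Non-smooth Non-convex Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to universal constants, the number of queries needed to sample from $\pi\propto\exp(-f)$ on $\R^d$ when $f$ is $M$-Lipschitz and need not be convex or smooth. Let $\kappa=M^2\CP$, where $\CP$ is the Poincar\'e constant of $\pi$. From an $e^K$-warm start the complexity is $\Theta(\kappa K)$. From a given global minimizer it is $\Theta(\kappa d\log(\kappa/d))$. With no isoperimetric assumption, reaching relative Fisher information $\varepsilon^2$ takes $\Theta(M^2K/\varepsilon^2)$ queries. Each statement holds over an exponentially wide range of parameters. All three rates are attained by the alternating sampling framework, or proximal sampler, using function values alone. Our contribution is the matching lower bounds. They apply to every randomized algorithm, even if each query reveals $f$ on a whole ball, and they extend to smooth potentials.
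\end{abstract}

\section{Introduction}

Many distributions in statistics and machine learning are known only through a potential $f$, their negative log-density up to a constant. Often $f$ is neither smooth nor convex, as for the posterior of a ReLU network. Lower bounds tell us when a method for such a problem can no longer be improved. They are well developed in optimization, including non-convex and non-smooth optimization \cite{CDHS,Ko,KS}. In sampling, few methods are known to be optimal.

Liang and Chen \cite{LC} treated convex $M$-Lipschitz potentials with the alternating sampling framework (ASF) of \cite{LST}. They implemented its main step, the restricted Gaussian oracle (RGO), by a bundle method and rejection sampling. Their Remark 4.3 gives a complexity of order $\kappa dK$ at constant accuracy. Here $\kappa$ is $M^2$ times the Poincar\'e constant, and $K$ is the logarithm of the warmness of the start. Later work removed both convexity and the explicit factor $d$ \cite{CCSW,FYC,GLL,VN}. What remains is ${\cal O}(\kappa K)$. Without a warm start $K$ is about $d$, so the dimension returns.

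This bound describes a Markov chain, which needs $\kappa$ steps for each unit of log-warmness. A general algorithm has other options. It can anneal, optimize first, use subgradients or momentum, or jump to any point it likes. Lipschitz continuity seems to favor jumping, because a valley of depth $K$ has width at least $K/M$ and so looks hard to conceal. We show that none of these options saves more than a constant factor.

{\bf Our contributions.} We prove that ASF with stepsize $1/M^2$ is minimax optimal for Lipschitz potentials, with no logarithmic gap, in three settings.
\begin{itemize}
\item From an $e^K$-warm start, sampling in total variation takes $\Theta(\kappa K)$ queries. The lower bound already holds in polylogarithmic dimension (Theorem \ref{thm:warm}(a)).
\item Without isoperimetry, reaching Fisher information $\varepsilon^2$ from initial relative entropy $K$ takes $\Theta(M^2K/\varepsilon^2)$ queries (Theorem \ref{thm:warm}(b)).
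\item From a given global minimizer, sampling takes $\Theta(\kappa d\log(\kappa/d))$ queries (Theorem \ref{thm:cold}). Thus, without convexity, a factor linear in the dimension is unavoidable even when optimization is free.
\end{itemize}
The first two results require $K\le\exp(\kappa^{1/60})$, with $\kappa=M^2/\varepsilon^2$ in the second. Proposition \ref{prop:range} shows that the first is false without a restriction of this type. We also obtain lower bounds $\Omega(\kappa K)$ and $\Omega(\kappa d\log\kappa)$ for $L$-smooth potentials, where $\kappa=L\CP$. We have not optimized the constants or the exponents that describe the parameter ranges.

{\bf Related Work.} The upper bounds are not our contribution. They follow from the analysis of ASF in \cite{CCSW,CW} and the exact dimension-free RGO of Vence-Nogueira \cite{VN}. Fisher information was proposed as a measure of stationarity for sampling in \cite{BCESZ}.

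The closest lower bounds hide a single region. Chewi, Gerber, Lee and Lu \cite{CGLL} hide a bump in a smooth potential and obtain $\varepsilon^{-2+o(1)}$ queries in Fisher information when $K=1$. They also treat large $\varepsilon$ by a reduction from \cite{CDHS}. Vence-Nogueira \cite{VN} hides a cap to find the sharp cost of sampling a Lipschitz tilt of a Gaussian. The gates in our construction are a version of this idea. The new difficulty is to make an algorithm open $K$ gates in order while the potential stays Lipschitz. At fixed condition number, recent work shows that the dimension dependence for smooth potentials is subpolynomial, under strong convexity or from a warm start under isoperimetry \cite{GYH,OAI,Serial}. Theorem \ref{thm:smooth}(b) shows that, under a Poincar\'e inequality, this does not extend to a start at the mode once $\kappa$ is polylogarithmic in $d$.

Several of our tools have precedents. Hidden paths go back to \cite{Al,Va}. Our curve is a high-dimensional relative of the unpredictable paths of \cite{BPP,HM}. Hidden cones are used in non-smooth optimization in \cite{KS}. The Poincar\'e estimate is a decomposition argument in the spirit of \cite{MR}.

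\begin{table}[H]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
Paper & \cite{LC} & \cite{CCSW,CW,VN} & \cite{CGLL} & this paper\\ \hline
Potential & convex, Lipschitz & Lipschitz & smooth & Lipschitz or smooth\\ \hline
Criterion & TV & TV, Fisher & Fisher, $K=1$ & TV, Fisher\\ \hline
Complexity & ${\cal O}(\kappa dK)$ & ${\cal O}(\kappa K)$ & $\Omega(\kappa^{1-o(1)})$ & $\Omega(\kappa K)$\\ \hline
\end{tabular}
\caption{Query bounds. For Fisher information, $\kappa$ stands for $M^2/\varepsilon^2$ or $L/\varepsilon^2$.}
\end{table}

{\bf Organization.} Section \ref{sec:form} states the problems and the upper bounds. Section \ref{sec:key} constructs and analyzes the hard family. Sections \ref{sec:main} and \ref{sec:smooth} draw the consequences for non-smooth and smooth potentials, and Section \ref{sec:concl} concludes. Technical lemmas and deferred proofs are in the appendices.

\section{Problem formulation and alternating sampling framework}\label{sec:form}

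The letters $c,C$ denote positive universal constants that may change from line to line. The Poincar\'e constant $\CP(\pi)$ is the least number such that $\mathrm{Var}_\pi g\le\CP(\pi)\int\|\nabla g\|^2d\pi$ for all $g$. For a finite measure it refers to the normalized measure. The relative Fisher information is $\FI(\rho\|\pi)=4\int\|\nabla\sqrt{d\rho/d\pi}\|^2d\pi$.

An algorithm may be randomized and adaptive, and it may query or output any point. Its cost is its expected number of queries on the worst instance. It knows all numerical parameters. In the following problems, $\pi\propto e^{-f}$ and $f:\R^d\to\R$ is $M$-Lipschitz.
\begin{itemize}
\item[(W)] We have $M^2\CP(\pi)\le\kappa$, and a density $\rho_0\le e^K\pi$ is given. The output law must be within total variation $1/2$ of $\pi$.
\item[(C)] We have $M^2\CP(\pi)\le\kappa$, and a global minimizer of $f$ is given. The goal is the same.
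\item[(F)] A density $\rho_0$ with $\KL(\rho_0\|\pi)\le K$ is given. The output law $\rho$ must satisfy $\FI(\rho\|\pi)\le\varepsilon^2$.
\end{itemize}
In (W) and (C) we necessarily have $d\le\kappa$, since $d=\E_\pi\inner{x-\E_\pi x}{\nabla f}\le M\sqrt{d\,\CP(\pi)}$.

The upper bounds use only values of $f$. For the lower bounds, a query at $x$ returns the restriction of $f$ to the ball of radius $1/M$ around $x$. This covers values, generalized gradients and any higher derivatives that exist.

\begin{algorithm}[H]
\caption{One iteration of ASF \cite{LST}}
\begin{algorithmic}
\STATE 1. Draw $y\sim{\cal N}(x,\eta I)$;
\STATE 2. Draw the new $x$ from the density proportional to $\exp(-f(\cdot)-\|\cdot-y\|^2/(2\eta))$ (the RGO).
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:known}
Let $\rho_j$ be the law of the $j$-th iterate of ASF.
\begin{itemize}
\item[a)] (Theorem 2 of \cite{VN}) If $f$ is $M$-Lipschitz and $\eta=1/M^2$, then for every $y$ step 2 can be performed exactly with fewer than $164$ evaluations of $f$ in expectation.
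\item[b)] (Theorem 4 of \cite{CCSW}) $\chi^2(\rho_j\|\pi)\le(1+\eta/\CP(\pi))^{-2j}\chi^2(\rho_0\|\pi)$.
\end{itemize}
\end{theorem}

The next proposition collects the resulting upper bounds. Appendix \ref{sec:proofs} has the short proof.

\begin{proposition}\label{prop:upper}
Let $K\ge1$. ASF solves (W), (C) and (F) at cost ${\cal O}(\kappa K)$, ${\cal O}(\kappa d\log(2\kappa/d))$ and ${\cal O}(1+M^2K/\varepsilon^2)$, respectively.
\end{proposition}

\section{Key result: a hidden chain of gates}\label{sec:key}

All our lower bounds come from the following theorem.

\begin{theorem}\label{thm:key}
Let $\kappa\ge C$ and $C\le K\le\exp(\kappa^{1/52})$. There exist a dimension $d_0\le C\log^4(\kappa K)$, a density $\rho_0$ on $\R^{d_0}$ and a family of $4$-Lipschitz potentials $F$ with the following properties, where $\pi_F\propto e^{-F}$.
\begin{itemize}
\item[a)] Every member satisfies $\CP(\pi_F)\le\kappa$, $\rho_0\le e^K\pi_F$ and $F(0)-\min F\le K$.
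\item[b)] Suppose each query reveals $F$ on a unit ball. Any algorithm whose output is within total variation $4/5$ of $\pi_F$ for every member has cost at least $c\kappa K$.
\end{itemize}
\end{theorem}

The potential has two variables, $x$ and $z$. Along a random curve in the $x$-space we place about $K$ \emph{rooms} of geometrically increasing mass. To leave a room, one must find a hidden cone in the $z$-space, which takes about $\kappa$ queries. Late rooms are deep and would be visible from far away. We cover them with \emph{shields}, which are nearly flat, carry almost no mass, and are themselves hidden until the algorithm reaches their starting points.

Fix integers $J$ and $k$, both larger than a universal constant. Set
\begin{gather*}
T=2^J,\qquad p=k^{-1/2}(3/4)^{k/2},\qquad\Lambda=J+k,\qquad D=\Lambda^4,\\
\alpha=\frac1{12\Lambda},\quad\gamma=32\Lambda^{-3},\quad\theta=\Lambda^{-4},\quad\beta=\Lambda^8,\quad b=\Lambda^9,\quad\ell=\Lambda^{10}.
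\end{gather*}
Points are written $w=(x,z)\in\R^D\times\R^k$. We use without comment that $\Lambda$ is large and that $T,1/p\le e^\Lambda$.

\subsection{An unpredictable curve}

Let $u_0,\dots,u_{T-1}\in\R^D$ and $a_0,\dots,a_{T-1}\in\R^k$ be independent uniform unit vectors. Let $h_0=T$, and for $r\ge1$ let $h_r$ be the largest power of two dividing $r$. Define
\[
m(t)=\ell\sum_{r=0}^{T-1}\min\{(t-r)_+,h_r\}\,u_r,\qquad0\le t\le T.
\]
The curve picks up a fresh direction at time $r$ and keeps it for a duration $h_r$. In particular, $m(t)$ depends only on the $u_r$ with $r<t$.

Let $\cG$ be the event that $|\inner{u_r}{u_{r'}}|\le1/(8\Lambda)$ for all $r\ne r'$. For a fixed unit vector $v$ and $\delta\ge0$ we have the standard cap bound
\begin{equation}\label{eq:cap}
\mathbb P(\inner{u_r}{v}\ge\delta)\le e^{-D\delta^2/2}.
\end{equation}
Hence $\mathbb P(\cG)\ge1-T^2e^{-\Lambda^2/128}\ge0.99$.

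\begin{lemma}\label{lem:curve}
On $\cG$, for all $0\le t\le t'\le T$ and all $r$:
\begin{itemize}
\item[a)] $\|m(t')-m(t)\|\le\Lambda\ell(t'-t)$;
\item[b)] $\inner{u_r}{m(t')-m(t)}\ge\ell\cdot\mathrm{length}([t,t']\cap[r,r+h_r])-\ell(t'-t)/8$;
\item[c)] $\|m(t')-m(t)\|\ge\ell(t'-t)/8$ if $t'-t\ge2$.
\end{itemize}
\end{lemma}
\begin{proof}
Intervals $(r,r+h_r)$ of equal length are disjoint. So $\dot m/\ell$ is a sum of at most $J+1\le\Lambda$ of the $u_r$, which gives (a) and (b). For (c), take a power of two $h$ with $2h\le t'-t<4h$, and let $r$ be the least multiple of $h$ with $r\ge t$. Then $[r,r+h]\subset[t,t']$ and $h_r\ge h$, so (b) applies.
\end{proof}

\subsection{The potential}

For a unit vector $a\in\R^k$ and $0\le\tau\le4b$, put
\[
\Gamma_a(z)=\tfrac53\|z\|-\tfrac43\inner az,\qquad
G_{a,\tau}(z)=\max\{\Gamma_a(z-\tau a),\ k/2,\ \|z\|-8b\}.
\]
The function $G_{a,\tau}(z)$ is convex in $z$ and $3$-Lipschitz in each of $z$ and $\tau$. Also put
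\[
W_t(x)=\|x-m(t)\|-b-t.
\]
We define $F=\min_iF_i$, where the \emph{pieces} $F_i$ are of three kinds.
\begin{itemize}
\item {\bf Rooms.} For $s=0,\dots,T$, room $s$ is $W_s(x)+\|z\|$.
\item {\bf Passages.} For $s=0,\dots,T-1$, let $(t,\tau)$ run along the path
\[
(s,0)\to(s,4b)\to(s+1,4b)\to(s+1,0)
\]
with steps $1$ in $\tau$ and $1/(\Lambda\ell)$ in $t$. There are $N=8b+\Lambda\ell\le2\Lambda^{11}$ steps. Each of the two endpoints gives a \emph{gate} $W_t(x)+G_{a_s,0}(z)$. Each other point gives an \emph{inner piece} $W_t(x)+G_{a_s,\tau}(z)+\log N$. Together these pieces form passage $s$.
\item {\bf Shields.} The base shield is $\theta\|x\|+\|z\|$. For $r=0,\dots,T-1$, with $y=x-m(r)$, shield $r$ is
\[
\theta\|y\|+\big(\beta+\alpha\|y\|-\inner{u_r}y\big)_++\big(\|y\|-3\Lambda\ell h_r\big)_+-r+\|z\|.
\]
\end{itemize}
Every piece is convex and $4$-Lipschitz, so $F$ is $4$-Lipschitz. A room or passage piece built from $W_t$ is called a \emph{well at time $t$}. The hard family consists of the realizations of $F$ on $\cG$.

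The purpose of the shields is the following bound.

\begin{lemma}\label{lem:env}
On $\cG$, for all $(x,z)$ and all $t\in[0,T]$,
\begin{equation}\label{eq:env}
F(x,z)\le\|z\|-t+\gamma\big(\|x-m(t)\|+\ell\big).
\end{equation}
Consequently, every well $F_i$ at time $t$ satisfies
\begin{equation}\label{eq:well}
F_i(x,z)-F(x,z)\ge\tfrac12\|x-m(t)\|-10b.
\end{equation}
\end{lemma}
\begin{proof}
Let $\delta=\|x-m(t)\|$, and let $h\ge1$ be the least power of two with $\ell h\ge4\delta$. Then $\ell h\le\ell+8\delta$.

Suppose $t\ge h$. Let $r$ be the multiple of $h$ with $h\le t-r<2h$, and let $y=x-m(r)$. Since $h_r\ge h$, Lemma \ref{lem:curve} gives
\[
\|y\|\le3\Lambda\ell h,\qquad\inner{u_r}y\ge\tfrac34\ell h-\delta\ge\tfrac12\ell h\ge\beta+\alpha\|y\|.
\]
Both positive parts in shield $r$ vanish, so its value is at most $\|z\|-t+2h+3\theta\Lambda\ell h$. If $t<h$, then $\|x\|\le3\Lambda\ell h$ and the base shield obeys the same bound. Finally, $2h+3\theta\Lambda\ell h\le4\Lambda^{-3}\ell h\le\gamma(\delta+\ell)$, which proves \eqref{eq:env}.

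A well at time $t$ is at least $\delta-t+\|z\|-9b$. As $\gamma\ell<b$, \eqref{eq:well} follows.
\end{proof}

\subsection{The Poincar\'e constant}

The \emph{mass} of a piece is $\int e^{-F_i}$. Room $s$ has mass $Z_s=e^sZ_0$. We attach shield $r$ to room $r$, and the base shield to room $0$. The next lemma is proved in Appendix \ref{sec:proofs}.

\begin{lemma}\label{lem:pieces}
The following hold on $\cG$.
\begin{itemize}
\item[a)] Each measure $e^{-F_i}$ has Poincar\'e constant at most $Cb^2$.
\item[b)] In passage $s$, each gate has mass in $[cZ_s,CZ_s]$ and each inner piece has mass in $[cZ_s/N,CZ_s/N]$.
\item[c)] A shield attached to room $r$ has mass at most $e^{-b/2}Z_r$. At least half of this mass lies where the potential of the shield is at least that of the room.
\item[d)] Pointwise, $\sum_ie^{-F_i}\le CNe^{-F}$. The same sum over rooms and gates only is at most $Ce^{-F}$.
\end{itemize}
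\end{lemma}

\begin{proposition}\label{prop:PI}
On $\cG$ we have $\CP(\pi_F)\le C(1/p+\Lambda^{51})$.
\end{proposition}
\begin{proof}
Fix a smooth bounded Lipschitz function $g$. Let $\bar g_i$ be its mean under the normalized measure $e^{-F_i}$, and let $g_s$ be its mean over room $s$. Put $\cE_i=\int\|\nabla g\|^2e^{-F_i}$ and $\cE=\int\|\nabla g\|^2e^{-F}$. Lemma \ref{lem:pieces}(a) gives the first inequality below, and the second follows from it:
\begin{equation}\label{eq:overlap}
\int(g-\bar g_i)^2e^{-F_i}\le Cb^2\cE_i,\qquad
(\bar g_i-\bar g_j)^2\int\min\{e^{-F_i},e^{-F_j}\}\le Cb^2(\cE_i+\cE_j).
\end{equation}
Consecutive pieces $i,j$ of passage $s$ differ by at most $3$, apart from the term $\log N$. Their overlap integral is therefore at least $cZ_s/N$, and
\[
Z_s(\bar g_i-\bar g_j)^2\le CNb^2(\cE_i+\cE_j).
\]

Next let $i$ be room $s$ and let $j$ be a gate at time $s$. Their normalized measures are products with a common $x$-marginal $\mu$. Take $\nu,\nu'$ from Lemma \ref{lem:gate}, for the vector $a$ of this gate. On the support of $\nu'$ we have $G_{a,0}=\Gamma_a$. So $\mu\otimes\nu$ and $\mu\otimes\nu'$ are bounded by $Ce^{-F_i}/Z_s$ and $Ce^{-F_j}/Z_s$, respectively. By \eqref{eq:overlap} and Jensen's inequality, their means of $g$ differ from $\bar g_i$ and $\bar g_j$ by at most $Cb\sqrt{\cE_i/Z_s}$ and $Cb\sqrt{\cE_j/Z_s}$. Applying Lemma \ref{lem:gate}(b) for each $x$ then yields
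\[
Z_s(\bar g_i-\bar g_j)^2\le C(b^2+1/p)(\cE_i+\cE_j).
\]

Let ${\cal C}_s$ consist of room $s$, passage $s$ and room $s+1$. Summing along this chain with the Cauchy--Schwarz inequality, we get for every $i\in{\cal C}_s$
\begin{equation}\label{eq:chain}
Z_s(\bar g_i-g_s)^2\le{\cal D}_s:=\frac Cp\sum_{\text{rooms and gates }j\in{\cal C}_s}\cE_j+CN^2b^2\sum_{j\in{\cal C}_s}\cE_j.
\end{equation}
By Lemma \ref{lem:pieces}(d), $\sum_s{\cal D}_s\le C(1/p+N^3b^2)\cE$. Moreover, \eqref{eq:chain} gives $\sqrt{Z_s}\,|g_s-g_T|\le\sum_{r=s}^{T-1}e^{-(r-s)/2}\sqrt{{\cal D}_r}$. Young's convolution inequality then gives $\sum_sZ_s(g_s-g_T)^2\le C\sum_s{\cal D}_s$.

For a shield $i$ attached to a room $j$, Lemma \ref{lem:pieces}(c) and \eqref{eq:overlap} give $(\bar g_i-\bar g_j)^2\int e^{-F_i}\le Cb^2(\cE_i+\cE_j)$. The pieces of ${\cal C}_s$ and the shields attached to room $s$ have total mass at most $CZ_s$. Hence
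\[
\int(g-g_T)^2e^{-F}\le\sum_i\int(g-g_T)^2e^{-F_i}
\le Cb^2\sum_i\cE_i+C\sum_s{\cal D}_s+C\sum_sZ_s(g_s-g_T)^2.
\]
The right side is at most $C(1/p+N^3b^2)\cE$, and $N^3b^2\le8\Lambda^{51}$.
\end{proof}

\subsection{The gates must be opened in order}

Let $F^{(s)}$ be the minimum of the base shield, rooms $0,\dots,s$, and the shields and passages of index less than $s$. It depends only on $(u_r,a_r)_{r<s}$. Put
\[
U_a=\{z:\|z\|>k/2,\ \inner az>\|z\|/2\}.
\]
A point $(x,z)$ \emph{opens stage $s$} if $\mathrm{dist}(z,U_{a_s})\le1$. It is \emph{lucky at stage $s$} if one of the following holds:
\begin{itemize}
\item[(i)] $\inner{u_r}{x-m(r)}>\frac\alpha2\|x-m(r)\|$ for some $r\ge s$;
\item[(ii)] $\|x-m(t)\|\le21b$ for the time $t\ge s+1$ of some well.
\end{itemize}

\begin{lemma}\label{lem:hide}
Assume $\cG$, and let $w$ not be lucky at stage $s<T$. Then $F=F^{(s+1)}$ on the unit ball around $w$. If moreover $w$ does not open stage $s$, then $F=F^{(s)}$ on that ball.
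\end{lemma}
\begin{proof}
Let $(x,z)$ lie in the ball. For $r\ge s$ and $y=x-m(r)$ we have $\inner{u_r}y\le\frac\alpha2\|y\|+2$. So shield $r$ is at least $\|z\|-r+\beta-2+\frac\alpha2\|y\|$. This exceeds $F(x,z)$ by \eqref{eq:env}, since $\gamma\le\alpha/2$ and $\gamma\ell<\beta-2$. Every well at a time $t\ge s+1$ exceeds $F(x,z)$ by \eqref{eq:well}. Thus the minimum is attained by a piece of $F^{(s)}$, or by a piece of passage $s$ with $t=s$ or $\tau=4b$. This proves the first claim.

For the second claim, $z\notin U_a$ with $a=a_s$. We show that
\begin{equation}\label{eq:wrong}
G_{a,\tau}(z)\ge\|z\|\quad\text{for all }\tau,\qquad G_{a,4b}(z)\ge\|z\|+2b.
\end{equation}
If $\|z\|\le k/2$, the first bound is immediate and the second follows from $\Gamma_a(z-4ba)\ge12b-3\|z\|$. Otherwise $\inner az\le\|z\|/2$, so $\Gamma_a(z)\ge\|z\|$ and $\inner{\nabla\Gamma_a(z)}a\le-1/2$. Convexity then gives $\Gamma_a(z-\tau a)\ge\|z\|+\tau/2$.

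By \eqref{eq:wrong}, the pieces of passage $s$ with $t=s$ are at least room $s$. Those with $\tau=4b$ are at least $\|z\|-t+\|x-m(t)\|+b$, which exceeds $F(x,z)$ by \eqref{eq:env}.
\end{proof}

\begin{lemma}\label{lem:prob}
Fix a point $w$ and a stage $s<T$. The probability over $a_s$ that $w$ opens stage $s$ is at most $C_1p$, for a universal constant $C_1$. Given $u_0,\dots,u_{s-1}$, the probability that $w$ is lucky at stage $s$ is at most $e^{-c\Lambda^2}$.
\end{lemma}
\begin{proof}
Opening requires $\|z\|\ge k/2-1$ and $\inner{a_s}z\ge\|z\|/2-3/2$. Hence $\inner{a_s}{z/\|z\|}\ge v_0:=1/2-4/k$. This inner product has density at most $\sqrt k(1-v^2)^{(k-3)/2}$. Its tail beyond $v_0$ is at most $Ck^{-1/2}(1-v_0^2)^{(k-1)/2}\le C_1p$, because $1-v_0^2\le3/4+4/k$.

Since $u_r$ is independent of $u_0,\dots,u_{r-1}$, \eqref{eq:cap} bounds the probability of (i) by $Te^{-D\alpha^2/8}=Te^{-\Lambda^2/1152}$. For $t\ge s+1$, the coefficient of $u_s$ in $m(t)$ is at least $\ell$. Given all other directions, (ii) for this $t$ confines $u_s$ to a ball of radius $21/\Lambda$, and hence to a cap of measure at most $e^{-D/8}$. There are at most $T\Lambda\ell$ such times $t$.
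\end{proof}

\begin{proposition}\label{prop:lower}
An algorithm as in Theorem \ref{thm:key}(b) has cost at least $cT/p$ on the hard family.
\end{proposition}
\begin{proof}
Let $A$ be the set of $(x,z)$ with $\|x-m(t)\|\le21b$ for the time $t\ge T/2+1$ of some well. We first check that $\pi_F(A)\ge0.99$ on $\cG$. The total mass of $e^{-F}$ is at least $Z_T$. By Lemma \ref{lem:pieces}, the shields and the wells at times $t<T/2+1$ have total mass at most $C(e^{-b/2}+e^{-T/2})Z_T$. The other wells have total mass at most $CZ_T$. Each of them has $\E\|x-m(t)\|=D$, so at most a fraction $D/(21b)$ of its mass lies outside $A$.

Put $n_0=\lfloor1/(100C_1p)\rfloor$ and $Q=n_0T/4$. Draw all $u_r$ and $a_r$ without conditioning on $\cG$. Run the algorithm for at most $Q$ queries against the following simulator. The simulator keeps a stage $s$, initially $0$. On a query, it first increases $s$ by one if the query opens stage $s$ and $s<T$. It then answers using $F^{(s)}$.

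The event that a given query is made at stage $s$, and the location of that query, are determined by the algorithm's random seed, the vectors $a_r$, and $u_0,\dots,u_{s-1}$. The same is true of the output. By Lemma \ref{lem:prob}, the probability that some query or the output is lucky at its stage is at most $(Q+1)e^{-c\Lambda^2}\le0.01$. Outside this event and on $\cG$, Lemma \ref{lem:hide} shows that the simulated run is the true run.

Call stage $s$ \emph{fast} if it is reached and then opened within $n_0$ queries. Fix the seed and $(u_r,a_r)_{r<s}$. Until stage $s$ is opened, its queries follow a fixed sequence that does not depend on $a_s$. So each stage is fast with probability at most $n_0C_1p\le0.01$. Reaching stage $T/2$ within $Q$ queries requires at least $T/4$ fast stages. By Markov's inequality this has probability at most $0.04$. If the final stage is below $T/2$, an output in $A$ is lucky. Therefore, in the true run,
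\[
\mathbb P(\cG,\text{ at most $Q$ queries, output in }A)\le0.05.
\]
Accuracy forces $\mathbb P(\cG,\text{ output in }A)\ge0.99\cdot0.19>0.18$. Thus $\mathbb P(\cG,\text{ more than $Q$ queries})\ge0.13$, and some member of the family costs at least $Q/10$ in expectation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:key}]
Let $C_2$ be the constant in Proposition \ref{prop:PI}. Take the largest $k$ with $C_2/p\le\kappa/2$, and the largest power of two $T\le K/2$. Then $1/p\ge c\kappa$ and $\Lambda\le C\log(\kappa K)\le C\kappa^{1/52}$. For large $\kappa$ this gives $C_2\Lambda^{51}\le\kappa/2$, so $\CP(\pi_F)\le\kappa$. The dimension is $d_0=\Lambda^4+k$.

Let $\rho_0$ be the normalized measure of room $0$, which is the same for all members. By Lemma \ref{lem:pieces}, $\rho_0/\pi_F\le Z_0^{-1}\int e^{-F}\le Ce^T\le e^K$. Also $F(0)\le-b$ and $F\ge-b-T$. Part (b) is Proposition \ref{prop:lower}.
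\end{proof}

\section{Sampling from non-smooth potentials}\label{sec:main}

Dilating space leaves $\kappa$, $K$ and $M/\varepsilon$ unchanged. In the proofs we may therefore fix $M$ as we like. For $M\ge1$, the oracle of Section \ref{sec:form} reveals no more than a unit ball.

\subsection{Total complexity from a given initial distribution}

\begin{theorem}\label{thm:warm}
Let $\kappa\ge C$, $C\le K\le\exp(\kappa^{1/60})$ and $d\ge C\log^4(\kappa K)$.
\begin{itemize}
\item[a)] If $d\le\kappa/C$, the optimal cost of (W) is $\Theta(\kappa K)$.
\item[b)] If $\kappa=M^2/\varepsilon^2$, the optimal cost of (F) is $\Theta(M^2K/\varepsilon^2)$.
\end{itemize}
\end{theorem}
\begin{proof}
The upper bounds are in Proposition \ref{prop:upper}. For the lower bounds take $M=5$, and take $F$ from Theorem \ref{thm:key} with parameters $(\kappa/25,K)$. Put $f(w,y)=F(w)+\|y\|$ with $y\in\R^{d-d_0}$, and start from the product of $\rho_0$ with the $y$-marginal of $\pi$.

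By tensorization and Lemma \ref{lem:facts}(b), $\CP(\pi)\le\max\{\kappa/25,26d\}$. In (a) this equals $\kappa/25$. Discarding $y$ from the output gives a sampler for $\pi_F$, and (a) follows.

For (b), let $\rho$ be the output law and let $\rho'$ be its $w$-marginal. Put $h=\sqrt{d\rho'/d\pi_F}$. Since $\pi$ is a product, the Cauchy--Schwarz inequality gives $\FI(\rho'\|\pi_F)\le\FI(\rho\|\pi)\le\varepsilon^2=25/\kappa$. Hence
\[
\|\rho'-\pi_F\|_{\rm TV}^2\le1-(\E_{\pi_F}h)^2=\mathrm{Var}_{\pi_F}h\le\tfrac14\CP(\pi_F)\,\FI(\rho'\|\pi_F)\le\tfrac14,
\]
and Theorem \ref{thm:key} applies again.
\end{proof}

Linear growth in $K$ cannot go on forever. The following bound is proved in Appendix \ref{sec:proofs}.

\begin{proposition}\label{prop:range}
For $K\ge1$, problem (W) can be solved with $(C\kappa)^{d/2}\log(2\kappa K)+C\kappa d\log(2\kappa)$ expected value queries.
\end{proposition}

Since $d\le\kappa$, the conclusion of Theorem \ref{thm:warm}(a) fails for $K\ge\exp(C\kappa\log\kappa)$. The proposition also shows that, for large $K$, hard instances need dimension at least of order $\log K/\log\kappa$.

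\subsection{Total complexity from a global minimizer}

\begin{theorem}\label{thm:cold}
If $Cd\le\kappa\le\exp(d^{1/5})$, the optimal cost of (C) is $\Theta(\kappa d\log(\kappa/d))$.
\end{theorem}
\begin{proof}
Only the lower bound remains. We use the spare dimensions to dig a funnel under room $0$. It will contain the global minimum but almost no mass.

Take $M=9$, $\kappa'=\kappa/5000$ and $K=\frac d{16}\log\frac{\kappa'}{64d}$. The hypothesis forces $d$ to be large, and $C\le K\le\kappa'$. Take $F$ from Theorem \ref{thm:key} with parameters $(\kappa',K)$. Then $d_0\le Cd^{4/5}$, so $n=d-d_0\ge d/2$. Set
\[
\lambda=\sqrt{n/\kappa'},\qquad R=\frac n{8\lambda},\qquad\phi(r)=\frac n4\log\frac R{\max\{n,r\}},
\]
and for $y\in\R^n$ define
\[
f(w,y)=F(w)+\lambda\|y\|-\big(\phi(\|y\|)-4\|w\|\big)_+.
\]
This function is $9$-Lipschitz, and a query to it needs one query to $F$. We have $\phi(0)=\frac n8\log\frac{\kappa'}{64n}\ge K$ and $F(w)\ge F(0)-\min\{4\|w\|,K\}$. Hence $f\ge F(0)-\phi(0)=f(0,0)$. The origin is a global minimizer for every member of the family, so supplying it reveals nothing.

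Let $f^\circ=F(w)+\lambda\|y\|$. Then $f\le f^\circ$, with equality for $\|y\|\ge R$. For $r=\|y\|<2R$,
\[
\frac{n-1}r-\partial_rf\ge\frac{n-1}r-\lambda-\frac n{4r}\ge\frac n{2r}-\lambda\ge\frac n{8R}.
\]
By Lemma \ref{lem:facts}(b), $\CP(e^{-f^\circ})\le26\kappa'$. Lemma \ref{lem:funnel} now gives $\CP(e^{-f})\le53\kappa'\le\kappa/M^2$. It also shows that the $w$-marginal of the target is within total variation $0.01$ of $\pi_F$. An algorithm for (C) therefore samples $\pi_F$ to accuracy $0.51$, and costs at least $c\kappa'K$.
\end{proof}

\section{Sampling from smooth potentials}\label{sec:smooth}

Our lower bound allows ball queries, so it survives local smoothing. In this section we consider (W), (C) and (F) for potentials with $L$-Lipschitz gradient. We replace $M^2$ by $L$ throughout. Thus $L\,\CP(\pi)\le\kappa$, and a query reveals a ball of radius $L^{-1/2}$. The proof is in Appendix \ref{sec:proofs}.

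\begin{theorem}\label{thm:smooth}
For $L$-smooth potentials the following hold.
\begin{itemize}
\item[a)] Let $\kappa\ge C$, $C\le K\le\exp(\kappa^{1/60})$ and $d\ge C\log^4(\kappa K)$. Then (W) has cost $\Omega(\kappa K)$. So does (F) with $\kappa=L/\varepsilon^2$.
\item[b)] Let $d\ge C$ and $\log^{60}d\le\kappa\le\exp(d^{1/5})$. Then (C) has cost $\Omega(\kappa d\log\kappa)$.
\end{itemize}
\end{theorem}

\section{Conclusion}\label{sec:concl}

For Lipschitz potentials, and in the parameter ranges above, the alternating sampling framework is optimal up to a constant. This holds from a given initial distribution, from a global minimizer, and in Fisher information. Subgradients and higher derivatives give no advantage over function values. Our instances are non-convex, so these results say nothing about the optimal rate for convex potentials. It would be interesting to locate the point, between $\exp(\kappa^{1/60})$ and $\exp(C\kappa\log\kappa)$, where the dependence on $K$ stops being linear. Another question is the optimal rate in terms of the Cheeger constant, which is not equivalent to the Poincar\'e constant without convexity.

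\appendix
\section{Technical results}

\begin{lemma}\label{lem:facts}
The following facts are standard.
\begin{itemize}
\item[a)] \cite{Bo99,KLS} A log-concave probability measure has $\CP\le C(\E\|X-x_0\|)^2$ for every $x_0$.
\item[b)] \cite{Bo03} The measure $e^{-\lambda\|y\|}$ on $\R^n$ has $\CP\le13(n+1)/\lambda^2\le26n/\lambda^2$.
\item[c)] If $V$ is convex and Lipschitz on $\R^n$ and $X$ has density proportional to $e^{-V}$, then $\E V(X)\le\min V+n$. Indeed, $\E\inner{\nabla V(X)}{X-x_0}=n$ for every $x_0$.
\item[d)] \cite{GM} Two sets of $\pi$-measure at least $e^{-v}$ are at distance at most $C\sqrt{\CP(\pi)}\,(1+v)$.
\end{itemize}
\end{lemma}

The next lemma says that crossing a gate contributes only $C/p$ to the Poincar\'e constant. This matches the number of queries needed to find the gate, and it is why our bounds lose no logarithm.

\begin{lemma}\label{lem:gate}
Let $k$ be large, let $a\in\R^k$ be a unit vector, and let $Y=\int_{\R^k}e^{-\|z\|}dz$. Then $\int e^{-\Gamma_a}\le3Y$, and there are probability measures $\nu,\nu'$ such that:
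\begin{itemize}
\item[a)] $\nu\le2e^{-\|z\|}/Y$, $\nu'\le6e^{-\Gamma_a}/Y$, and $\nu'$ is supported on $\{k/2\le\Gamma_a\le2k\}\subset\{\|z\|\le6k\}$;
\item[b)] for smooth $g$, $(\E_\nu g-\E_{\nu'}g)^2\le\frac Cp\big(\E_\nu\|\nabla g\|^2+\E_{\nu'}\|\nabla g\|^2\big)$.
\end{itemize}
\end{lemma}
\begin{proof}
Take $a$ to be the first coordinate vector, and define
\[
\Phi(z)=\big(\tfrac43\|z\|-\tfrac53z_1,\ z_2,\dots,z_k\big).
\]
Direct computation shows that $\|\Phi(z)\|=\Gamma_a(z)$ and that $\Phi\circ\Phi$ is the identity. The map $\Phi$ is $4$-Lipschitz, its Jacobian determinant has absolute value in $[1/3,3]$, and it fixes every point of the cone $z_1=\|z\|/2$.

Let $\nu$ be $e^{-\|z\|}/Y$ conditioned on $k/2\le\|z\|\le2k$. Before conditioning, $\|z\|$ has mean and variance $k$, so this event has probability at least $1/2$. Let $\nu'$ be the image of $\nu$ under $\Phi$. A change of variables gives (a) and the bound on $\int e^{-\Gamma_a}$.

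For (b), let $h=g-g\circ\Phi$ and let $\vartheta$ be the angle between $z$ and $a$. In the rest of this proof, $\pi$ is the number. Under $\nu$, the angle $\vartheta$ is independent of the other polar coordinates. Its density is $\varrho(\vartheta)=c_k\sin^{k-2}\vartheta$, with $c_k$ of order $\sqrt k$. Put $H(\vartheta)=\E_\nu[h\mid\vartheta]$. Then $H(\pi/3)=0$ and $H'(\vartheta)^2\le4k^2\E_\nu[\|\nabla h\|^2\mid\vartheta]$.

Define $S(\vartheta)=\int_\vartheta^\pi\varrho$ for $\vartheta>\pi/3$, and $S(\vartheta)=-\int_0^\vartheta\varrho$ otherwise. Then $\E_\nu h=\int H'S$, and so
\[
(\E_\nu h)^2\le4k^2\,\E_\nu\|\nabla h\|^2\int_0^\pi\frac{S^2}\varrho.
\]
Outside $[\pi/3,\pi/2]$, monotonicity of $\varrho$ gives $|S|\le2\varrho$. Inside, $|S|\le1$, and concavity of $\log\sin$ gives $\varrho(\vartheta)\ge\varrho(\pi/3)e^{ck(\vartheta-\pi/3)}$. Since $\varrho(\pi/3)\ge ckp$, the last integral is at most $4+C/(k^2p)$. Finally, $k^2\le C/p$ and $\E_\nu\|\nabla h\|^2\le2\E_\nu\|\nabla g\|^2+32\E_{\nu'}\|\nabla g\|^2$.
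\end{proof}

\begin{lemma}\label{lem:funnel}
Let $n\ge250$. Let $f\le f^\circ$ be locally Lipschitz on $\R^{d_0}\times\R^n$, with equality for $r:=\|y\|\ge R$ and with $e^{-f^\circ}$ integrable. Suppose $(n-1)/r-\partial_rf\ge n/(8R)$ almost everywhere on $\{r<2R\}$. Then
\[
\CP(e^{-f})\le2\CP(e^{-f^\circ})+512R^2/n^2,
\]
and the two normalized measures are within total variation $0.01$.
\end{lemma}
\begin{proof}
Put $\lambda=n/(8R)$. Fix $w$ and the direction of $y$, and let $q(r)=r^{n-1}e^{-f}$. Then $q'\ge\lambda q$ on $(0,2R)$. Let $v=\zeta g$ with $\zeta(r)=\min\{1,2-r/R\}$. Integration by parts on $(0,2R)$ gives $\lambda\int v^2q\le\int v^2q'=-2\int vv'q$. Hence $\int v^2q\le4\lambda^{-2}\int v'^2q$. Integrating over the other variables,
\[
\int_{r\le R}g^2e^{-f}\le\frac{512R^2}{n^2}\int\|\nabla g\|^2e^{-f}+\frac{512}{n^2}\int_{r\ge R}g^2e^{-f^\circ}.
\]
Taking $g=1$ gives the total variation bound. For the Poincar\'e bound, take $g$ with mean zero under $e^{-f^\circ}$, add $\int_{r\ge R}g^2e^{-f^\circ}$ to both sides, and use $e^{-f^\circ}\le e^{-f}$.
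\end{proof}

\section{Missing proofs}\label{sec:proofs}

\noindent{\bf Proof of Proposition \ref{prop:upper}:}
Take $\eta=1/M^2$, so that each iteration has constant expected cost. In (W) we have $\chi^2(\rho_0\|\pi)\le e^K$, and Theorem \ref{thm:known}(b) gives any fixed accuracy after ${\cal O}(\kappa K)$ iterations.

For (C), scale to $M=1$ and let $x^*$ be the minimizer. The covariance of $\pi$ is at most $\kappa I$, and Gaussians maximize entropy, so
\begin{equation}\label{eq:mode}
\pi(x^*)\ge(18\kappa)^{-d/2}.
\end{equation}
Let $\rho_0\propto e^{-\|x-x^*\|}$. Its normalizing constant is $d!$ times the volume of the unit ball, which is at least $(d/e)^d(2/\sqrt d)^d$. Since $\pi(x)\ge\pi(x^*)e^{-\|x-x^*\|}$, we get $\rho_0\le(34\kappa/d)^{d/2}\pi$. Now apply the bound for (W).

For (F) we recall the entropy dissipation argument (see \cite{CW}). Let $u$ be the density of $\rho_j*{\cal N}(0,\eta I)$ relative to $\pi^Y=\pi*{\cal N}(0,\eta I)$. Then $v=d\rho_{j+1}/d\pi$ satisfies $v(x)=\int u\,d{\cal N}(x,\eta I)$. The probability measure $q_x=(u/v(x))\,{\cal N}(x,\eta I)$ has mean $x+\eta\nabla\log v(x)$. Hence $\KL(q_x\|{\cal N}(x,\eta I))\ge\frac\eta2\|\nabla\log v(x)\|^2$. Integrating against $\rho_{j+1}$ and using data processing,
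\[
\frac\eta2\FI(\rho_{j+1}\|\pi)\le\int u\log u\,d\pi^Y-\KL(\rho_{j+1}\|\pi)\le\KL(\rho_j\|\pi)-\KL(\rho_{j+1}\|\pi).
\]
By convexity of $\FI$, an iterate chosen uniformly among the first $n$ has Fisher information at most $2M^2K/n$.\qed

\medskip\noindent{\bf Proof of Lemma \ref{lem:pieces}:}
a) Under a well at time $t$, $\E\|x-m(t)\|=D$. Under a room or a shield, $\E\|z\|=k$. Under a passage piece, Lemma \ref{lem:facts}(c) gives $\E\|z\|\le8b+\E G_{a,\tau}\le8b+3k/2$. The $x$-part of shield $r$, without the constant $-r$, is at least $\theta\|y\|$ and equals $2\theta\beta$ at $y=2\beta u_r$. So Lemma \ref{lem:facts}(c) gives
\begin{equation}\label{eq:shield}
\E\|y\|\le2\beta+D/\theta=3\beta.
\end{equation}
For the base shield, $\E\|x\|=\beta$. Now apply Lemma \ref{lem:facts}(a).

b) We have $G_{a,\tau}(z)\ge\Gamma_a(z-\tau a)$. Equality holds when the right side lies in $[k/2,2k]$, since then $\|z\|\le4b+6k\le8b$. Lemma \ref{lem:gate} gives $Y/6\le\int e^{-G_{a,\tau}}\le3Y$, which implies the claim.

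c) The mass is at most $\theta^{-D}e^{-b}Z_r\le e^{-b/2}Z_r$. By \eqref{eq:shield}, at least half of it lies in $\{\|x-m(r)\|\le b\}$. There the room is at most $\|z\|-r$, and the shield is at least $\|z\|-r$.

d) Fix $(x,z)$. There are fewer than $e^b$ pieces, so those with $F_i\ge F+b$ contribute at most $e^{-F}$ in total. It suffices to count the others.

By \eqref{eq:well}, a remaining well has $\|x-m(t)\|<22b$. By Lemma \ref{lem:curve}(c) and $44b<\ell/4$, the times of any two such wells differ by less than $2$. This leaves ${\cal O}(N)$ wells, of which ${\cal O}(1)$ are rooms or gates.

If $y=x-m(r)$ has $\|y\|\ge6\Lambda\ell h_r$, then by \eqref{eq:env} shield $r$ exceeds $F$ by at least $\|y\|/2-\gamma(\|y\|+\ell)\ge b$. So two remaining shields with the same duration $h$ have centers within $12\Lambda\ell h$ of each other. Their indices differ by at least $2h$, and by Lemma \ref{lem:curve}(c) by at most $96\Lambda h$. This leaves ${\cal O}(\Lambda)$ shields for each $h$, and ${\cal O}(\Lambda^2)$ in all.\qed

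\medskip\noindent{\bf Proof of Proposition \ref{prop:range}:}
Scale to $M=1$. Let $x^*$ be a global minimizer, and put $\Delta_0=d\log(2\kappa)$. Suppose $f(x)-f(x^*)\le\Delta$ with $\Delta\ge\Delta_0$. The balls of radius $\sqrt d$ around $x$ and $x^*$ have volume at least one. By \eqref{eq:mode}, they have probability at least $e^{-C\Delta}$. Lemma \ref{lem:facts}(d) gives $\|x-x^*\|\le C\sqrt\kappa\Delta$. Evaluate $f$ on a $\Delta/2$-net of the ball of this radius around $x$. This takes $(C\kappa)^{d/2}$ queries and finds a point with gap at most $\Delta/2$.

By Lemma \ref{lem:facts}(d) again, the set $\{\|x-x^*\|>C\sqrt\kappa(K+\Delta_0)\}$ has $\pi$-measure at most $e^{-K}/4$. So with probability at least $3/4$, a draw from $\rho_0$ has gap at most $C\sqrt\kappa(K+\Delta_0)$. In that case ${\cal O}(\log(2\kappa K))$ halvings give a point $\hat x$ with gap at most $\Delta_0$. The density proportional to $e^{-\|x-\hat x\|}$ is then at most $e^{C\Delta_0}\pi$. From it, ASF reaches total variation $1/4$ in ${\cal O}(\kappa\Delta_0)$ iterations.\qed

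\medskip\noindent{\bf Proof of Theorem \ref{thm:smooth}:}
Let $\kappa'=c\kappa$ with $c$ small, and take $F$ from Theorem \ref{thm:key} with parameters $(\kappa',K-1)$. Define
\[
\tilde F(w)=\sup_v\inf_{v'}\big\{F(v')+50\|v'-v\|^2-100\|v-w\|^2\big\}.
\]
This Lasry--Lions regularization is $4$-Lipschitz, has $200$-Lipschitz gradient, and satisfies $|\tilde F-F|\le0.08$ \cite{AA,LL}. The extrema are attained with $\|v'-v\|\le0.08$ and $\|v-w\|\le0.04$. So one unit-ball query to $F$ reveals $\tilde F$ on a ball of radius $1/2$. The normalized densities of $e^{-F}$ and $e^{-\tilde F}$ have ratio within $e^{\pm0.16}$. Hence they are within total variation $0.16$, and $\CP(e^{-\tilde F})\le2\kappa'$. Also $\rho_0\le e^K\pi_{\tilde F}$ and $\tilde F(0)-\min\tilde F\le K$.

a) Repeat the proof of Theorem \ref{thm:warm} with $f=\tilde F(w)+\|y\|^2/2$ and $L=200$.

b) Take $K=\frac d{64}\log\kappa'$. The hypotheses put $K-1$ in the range of Theorem \ref{thm:key} and give $n=d-d_0\ge d/2$. Let $R^2=n\kappa'/16$, and set
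\[
\phi(y)=\frac n8\log\frac{R^2}{n+\|y\|^2},\qquad
\psi(w)=8\sqrt{\|w\|^2+0.01},\qquad
\sigma(t)=\int_0^{t_+}\min\{1,s/n\}\,ds.
\]
Put $f^\circ=\tilde F(w)+\|y\|^2/(2\kappa')$ and $f=f^\circ-\sigma(\phi(y)-\psi(w))$. We have $0\le\sigma'\le1$, $0\le\sigma''\le1/n$, $\|\nabla\phi\|\le\sqrt n/8$ and $\|\nabla\psi\|\le8$. The Hessians of $\phi$ and $\psi$ have norm at most $80$. So $f$ is $L$-smooth for a universal $L\ge200$.

We have $f=f^\circ$ for $r=\|y\|\ge R$. For $r<2R$,
\[
\frac{n-1}r-\partial_rf\ge\frac{n-1}r-\frac r{\kappa'}-\frac n{4r}\ge\frac n{4r}\ge\frac n{8R}.
\]
By Lemma \ref{lem:funnel}, $L\,\CP(e^{-f})\le C\kappa'\le\kappa$, and the $w$-marginal of the target is within total variation $0.17$ of $\pi_F$.

It remains to supply a minimizer. As $f$ increases with $\|y\|$, every minimizer has $y=0$. For large $\kappa'$ we have $\phi(0)-\psi(0)\ge n+2K$, and $\sigma$ has slope one on $[n,\infty)$. Therefore
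\[
f(w,0)-f(0,0)\ge\min\{8\|w\|-0.8,\,2K\}-\min\{4\|w\|,K\},
\]
which is positive for $\|w\|>0.2$. So a single query to $F$ at the origin determines a global minimizer of $f$. An algorithm for (C) thus samples $\pi_F$ to accuracy $0.67$ with one extra query, and Theorem \ref{thm:key} gives cost $\Omega(\kappa'K)=\Omega(\kappa d\log\kappa)$.\qed

\end{document}
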